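# The Best Tolls for Mixed-Autonomy Traffic with Unknown Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** When autonomous and human-driven vehicles share a network, the tolls known to make every equilibrium optimal must be computed from the travel demand. We determine the best guarantee available when the demand is unknown. Suppose that latencies are affine and that the congestion effects of the vehicle types differ by a factor of at most $k$. We give nonnegative tolls with Price of Anarchy $(\sqrt k+1)^2/(4\sqrt k)$. Each road's toll uses only the flow on that road, and it weights each type by the square root of its congestion effect. Marginal cost tolls, in comparison, have Price of Anarchy exactly $(k+1)^2/(4k)$. No toll that ignores the demand improves on our bound, even if it is tailored to the network and observes every flow. Nor does knowing the demand improve the worst case for an efficient planner: approximating the optimal routing within any smaller factor is NP-hard, already for two vehicle types on an acyclic network. These four results hold, with exact constants, for Bureau of Public Roads latencies of every degree.

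## I. INTRODUCTION

Autonomous vehicles can keep shorter headways than human drivers. On a shared road, two vehicles may therefore suffer the same delay while causing different amounts of it. This mismatch upsets the classical theory of congestion pricing. With one vehicle type, charging drivers for the delay they impose on others makes every equilibrium optimal [2]. The charge can be computed from the current flow on each road, without knowing who is traveling where [3]. With several types the total delay is not convex, and the argument fails.

Lazar and Pedarsani [1] analyze two responses for affine latencies. Their fixed tolls make every equilibrium optimal, but setting them requires knowing the demand and solving a nonconvex program. Variable marginal cost tolls require neither. However, their Price of Anarchy (PoA), the worst ratio of equilibrium delay to optimal delay, is at least $k/(2\sqrt k-1)$. Here $k$ bounds the ratio between the congestion effects of two types.

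This leaves open whether the loss is a defect of marginal cost pricing or an unavoidable cost of missing information. We ask: *what is the best toll when the demand is unknown, and how much could a computationally efficient planner gain by knowing it?*

One constant answers both parts. The best toll differentiates between vehicle types through a root of their congestion effects, and no polynomial-time planner has a better worst-case guarantee unless P = NP. For affine latencies, we prove the following.

- Explicit *root tolls*, computed road by road, have PoA $(\sqrt k+1)^2/(4\sqrt k)$.
- Marginal cost tolls have PoA exactly $(k+1)^2/(4k)$. This is of order $k$, whereas the lower bound in [1] is of order $\sqrt k$.
- No toll that is independent of the demand has a smaller PoA than root tolls, even if it is an arbitrary function of all flows in a known network.
- It is NP-hard to approximate the optimal routing within any factor below the PoA of root tolls.

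We prove these results for latencies of any degree $d$. Table I gives sample values. For $k=2$, root tolls lose less than 6.2% whatever the degree.

| | $d=1$, $k=2$ | $d=1$, $k=4$ | $d=4$, $k=2$ | $d=4$, $k=4$ | Growth in $k$ |
|---|---|---|---|---|---|
| Marginal cost tolls | 1.125 | 1.563 | 1.244 | 2.621 | $k^d$ |
| Root tolls | 1.030 | 1.125 | 1.049 | 1.207 | $k^{d/(d+1)}$ |

*Table I. Exact Price of Anarchy, rounded to three decimals.*

**Previous Work.** Multiclass tolling goes back to Dafermos [4]. For mixed autonomy, [5] bounds the untolled PoA, which is at least $k$ for affine latencies. Optimal fixed tolls are given for constant asymmetry in [6], for parallel affine networks in [7], and for general affine networks in [1]. All of them are built from an optimal routing. Examples in which marginal cost tolls fail appear in [7] and [1], and we know of no earlier upper bound for those tolls in this model. Brown and Marden [8] study tolls that are robust to missing information. Farokhi *et al.* [9] use tolls to give two-type routing games a potential function.

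The same nonconvexity arises when delays are weighted by values of time [10]. In that setting Lindberg and Engelson [11] derived the convex envelope of a road's cost and used it for numerical bounds and search directions. The potential behind root tolls is this envelope, and its distance from the true cost is governed by the classical inequalities of Kantorovich and Specht [12]. We claim neither ingredient as new. Our contribution is to use the envelope as a toll and to prove that its guarantee is the best possible, both informationally and computationally.

The closest result in spirit is due to Paccagnan and Gairing [13]. They show that taxes attain the NP-hardness threshold in *atomic* congestion games with one type. Their hardness comes from indivisible players with explicitly listed strategies, and their taxes depend on the whole instance. Here flow is divisible, all paths of a network are allowed, and a local toll attains the threshold.

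Like [13], our reduction uses a form of Feige's partition systems [14]. To realize it in a network we use lattice lines whose directions are in convex position, an idea from [15], [16]. We then prove an averaging lemma showing that this realization nearly preserves the optimal cost. The lemma is a discrete relative of velocity averaging [17], and its proof pigeonholes over scales as in [18].

## II. MODEL

Consider a directed graph whose edges, indexed by $i$, are roads, and $m$ vehicle types, indexed by $j$. We write $[n]=\{1,\dots,n\}$. Each commodity $r$ has a source, a destination, a vehicle type and a demand $\beta_r$. It may split its demand arbitrarily over the set $\mathcal P_r$ of all simple paths from its source to its destination.

Let $z_i^j$ be the resulting flow of type $j$ on road $i$. Put $z_i=(z_i^j)_{j\in[m]}$ and $|z_i|=\sum_j z_i^j$, and let $\mathcal Z$ be the polytope of feasible vectors $z=(z_i)_i$.

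Fix an integer $d\ge1$ and a real number $k>1$. All vehicles on road $i$ experience the latency
$$c_i(z_i)=b_i+\langle a_i,z_i\rangle^d ,\qquad b_i\ge 0 .$$
Either $a_i=0$, or all entries of $a_i$ are positive and $a_i^j/a_i^{j'}\le k$ for all $j,j'$. The case $d=1$ is the model of [1], and $d=4$ gives the usual Bureau of Public Roads function. A road with $a_i=0$ and $b_i=0$ is called a *connector*. The social cost is
$$C(z)=\sum_i |z_i|\,c_i(z_i),$$
and $z^*$ denotes a minimizer of $C$ over $\mathcal Z$.

Under tolls $\tau$, a vehicle of type $j$ pays $c_i(z_i)+\tau_i^j(z)$ on road $i$. Tolls are transfers and do not enter the social cost.

**Definition 1.** A feasible $\hat z$ is an *equilibrium* if it arises from a routing in which every commodity uses only paths that are cheapest for it at $\hat z$.

Equivalently [19], $\hat z$ satisfies the Variational Inequality
$$\sum_{i,j}\big(c_i(\hat z_i)+\tau_i^j(\hat z)\big)\big(\hat z_i^j-z_i^j\big)\le0\qquad\text{for all } z\in\mathcal Z. \tag{1}$$

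**Definition 2.** A toll rule is *demand-oblivious* if it assigns to each network a function $z\mapsto\tau(z)$ that does not depend on the commodities. It is *local* if $\tau_i$ depends only on $a_i$, $b_i$, $z_i$ and the constants $d,k$. The *PoA* of a rule is the supremum of $C(\hat z)/C(z^*)$ over all networks, demands and equilibria, with $0/0=1$.

Throughout, $q=d/(d+1)$, so that $d(1-q)=q$. Several of our constructions use two types and the *standard road*, whose latency is $(z^1+kz^2)^d$. In these constructions we measure flow by its *load* $(u,v)=(z^1,k^qz^2)$. A standard road then contributes
$$\Psi(u,v)=(u+k^{-q}v)(u+k^{1-q}v)^d$$
to the social cost. The polynomial $\Psi$ is homogeneous of degree $d+1$ and has positive coefficients. The units are chosen so that $\Psi(1,0)=\Psi(0,1)=1$. Our main constant is the largest penalty for mixing the two types in one unit of load:
$$\Gamma_d(k)=\max_{0\le\theta\le1}\Psi(\theta,1-\theta). \tag{2}$$

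**Proposition 1.** *We have*
$$\Gamma_d(k)=\frac{d^d}{(d+1)^{d+1}}\cdot\frac{(k-1)^{d+1}}{(k-k^q)(k^q-1)^d},\qquad\text{so}\qquad \Gamma_1(k)=\frac{(\sqrt k+1)^2}{4\sqrt k}.$$
*Moreover, $\Gamma_d(k)$ is nondecreasing in $d$ and tends to Specht's ratio $(k-1)k^{1/(k-1)}/(e\ln k)$ as $d\to\infty$.*

The proof is in the appendix.

## III. ROOT TOLLS

For each road, define
$$S_i(z_i)=\sum_j (a_i^j)^q z_i^j,\qquad \phi_i(z_i)=b_i|z_i|+S_i(z_i)^{d+1},$$
and let $\Phi(z)=\sum_i\phi_i(z_i)$. The function $\Phi$ is convex. The next lemma, proved in the appendix, compares it with the social cost.

**Lemma 1.** *For all $z\ge0$, we have $\Phi(z)\le C(z)\le\Gamma_d(k)\,\Phi(z)$.*

**Theorem 1.** *Let $\nu=\max\{1,\,k^q/(d+1)\}$, and levy the* root tolls
$$\tau_i^j(z_i)=\nu\Big(b_i+(d+1)(a_i^j)^q\,S_i(z_i)^d\Big)-c_i(z_i).$$
*These tolls are local and nonnegative. For every network and demand, the equilibria are exactly the minimizers of $\Phi$ over $\mathcal Z$, and each equilibrium $\hat z$ satisfies*
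$$C(\hat z)\le\Gamma_d(k)\,C(z^*).$$

*Proof.* Let $\bar a=\max_j a_i^j$. Then $\langle a_i,z_i\rangle\le\bar a^{1-q}S_i$. Hence, for every $j$,
$$\langle a_i,z_i\rangle^d\le\bar a^{q}S_i^d\le k^q(a_i^j)^qS_i^d\le\nu(d+1)(a_i^j)^qS_i^d .$$
Since also $\nu b_i\ge b_i$, the tolls are nonnegative.

The tolled cost of type $j$ on road $i$ equals $\nu\,\partial\Phi/\partial z_i^j$. So (1) is the first-order condition for minimizing $\Phi$ over $\mathcal Z$, which is necessary and sufficient by convexity. Lemma 1 now gives
$$C(\hat z)\le\Gamma_d(k)\Phi(\hat z)\le\Gamma_d(k)\Phi(z^*)\le\Gamma_d(k)C(z^*).\qquad\blacksquare$$

**Remark 1.** For $d=1$ and $k\le4$ we have $\nu=1$, and the toll is
$$\tau_i^j(z_i)=a_i^j|z_i|-\sum_{j'}\Big(\sqrt{a_i^j}-\sqrt{a_i^{j'}}\Big)^2z_i^{j'} .$$
In words, a vehicle pays the marginal cost toll and receives a rebate for each unlike vehicle on its road. In general, increasing $\nu$ does not change the equilibria. The designer therefore needs only an upper bound on $k$, and the guarantee holds with the true value.

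**Remark 2.** The function $\Phi$ can be minimized to any fixed relative accuracy in polynomial time by convex programming. Thus Lemma 1 also gives a polynomial-time $(\Gamma_d(k)+\epsilon)$-approximation to the optimal routing, for every $\epsilon>0$.

## IV. MARGINAL COST TOLLS

We next compare root tolls with the variable marginal cost tolls $\tau_i^j=|z_i|\,\partial c_i/\partial z_i^j$. Marginal cost tolls always admit $z^*$ as one equilibrium, which root tolls need not do. Their worst equilibria, however, can be much worse.

**Theorem 2.** *The PoA of marginal cost tolls is exactly*
$$M_d(k)=\frac{(k+d)^{d+1}}{(d+1)^{d+1}\,k}.$$
*In particular, $M_1(k)=(k+1)^2/(4k)$. The lower bound needs only two types and one destination.*

*Proof.* We begin with the upper bound. Let $\hat z$ be an equilibrium. On road $i$, abbreviate
$$x=|\hat z_i|,\quad y=\langle a_i,\hat z_i\rangle,\quad x_*=|z_i^*|,\quad y_*=\langle a_i,z_i^*\rangle .$$
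Type $j$ pays $b_i+y^d+d\,xy^{d-1}a_i^j$. Taking $z=z^*$ in (1) and rearranging gives
$$C(\hat z)\le\sum_i\Big(b_ix_*+x_*y^d+d\,xy^{d-1}(y_*-y)\Big).$$
Since $M_d(k)\ge1$, it suffices to show that on each road
$$x_*y^d+d\,xy^{d-1}(y_*-y)\le M_d(k)\,x_*y_*^d. \tag{3}$$

If $a_i=0$, $x=0$ or $x_*=0$, the left side is at most zero. Otherwise put $t=y/y_*$ and $\kappa=(xy_*)/(x_*y)\in[1/k,k]$. The left side of (3) equals $x_*y_*^d$ times $t^d(1+d\kappa-d\kappa t)$. The latter expression is largest at $t=(1+d\kappa)/((d+1)\kappa)$, where it equals
$$\rho(\kappa)=\frac{(1+d\kappa)^{d+1}}{(d+1)^{d+1}\kappa^d}.$$
For $s\ge0$,
$$\frac{\partial}{\partial s}\ln\rho(e^{-s})=\frac{d(e^s-1)}{e^s+d}\ \ge\ \frac{d(e^s-1)}{1+de^s}=\frac{\partial}{\partial s}\ln\rho(e^{s})\ \ge\ 0 .$$
So the maximum of $\rho$ on $[1/k,k]$ is $\rho(1/k)=M_d(k)$. This proves (3).

For the lower bound, write $M=M_d(k)$. Take $n$ roads with distinct tails and a common head, which is the destination. Commodity $r\in[n]$ has its own source. For $r<n$, connectors join this source to roads $r$ and $r+1$. The source of commodity $n$ is joined only to road $n$. The types of the commodities alternate with the parity of $r$.

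Choose $\kappa_r\in\{1/k,k\}$ with $\rho(\kappa_r)=M$, for instance $\kappa_r=1/k$. Set
$$\beta_0=1,\qquad \beta_r=\frac{1+d\kappa_r}{d+1}\,\beta_{r-1},\qquad \alpha_r=\beta_{r-1}^{-(d+1)/d}.$$
Commodity $r$ has demand $\beta_r$. Road $r$ has $b_r=0$, coefficient $\alpha_r/\kappa_r$ for the type of commodity $r$, and coefficient $\alpha_r$ for the other type.

Route each commodity $r$ on road $r$. That road then has social cost $\beta_r^{d+1}(\alpha_r/\kappa_r)^d=\rho(\kappa_r)=M$, so its latency is $M/\beta_r$. Commodity $r$ pays $(d+1)M/\beta_r$. On road $r+1$ it would pay $(1+d\kappa_{r+1})M/\beta_{r+1}$, which is the same amount. This routing is therefore an equilibrium of cost $nM$.

Now move each commodity $r<n$ to road $r+1$. Road 1 is empty, roads $2,\dots,n-1$ cost 1 each, and road $n$ costs at most $(1+k)^{d+1}$. The ratio of the two social costs tends to $M$ as $n\to\infty$. $\blacksquare$

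**Remark 3.** For $d=1$ we have $\rho(k)=\rho(1/k)$, so the $\kappa_r$ may alternate. The bound is then tight even when the same type is exactly $k$ times as congesting on every road. Note also that $\Gamma_1(k)=M_1(\sqrt k)$. Thus root tolls with asymmetry $k$ have the guarantee of marginal cost tolls with asymmetry $\sqrt k$.

## V. DEMAND-OBLIVIOUS TOLLS

A small example shows that root tolls are optimal among local rules.

**Example 1.** Consider $D$ parallel standard roads, with demands of load $h$ for type 1 and $D-h$ for type 2, where $h\in[D-1]$. Under any local rule, splitting both types evenly is an equilibrium, because all roads look alike. Its cost is $D\,\Psi(h/D,1-h/D)$. Giving $h$ roads to type 1 and the rest to type 2 costs $D$. By (2) and continuity, every local rule has PoA at least $\Gamma_d(k)$. For $d=1$, two roads attain this value.

The example relies on symmetry, which a designer who knows the network could break. The next theorem shows that this does not improve the worst case. It allows tolls that are negative, discontinuous, specific to each road, and dependent on distant flows.

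**Theorem 3.** *For every $\gamma<\Gamma_d(k)$ there is an acyclic network with two vehicle types and the following property. For every function $z\mapsto\tau(z)$, some demand has an equilibrium $\hat z$ with $C(\hat z)>\gamma\,C(z^*)$. Hence the smallest PoA of any demand-oblivious rule is exactly $\Gamma_d(k)$.*

*Proof.* We fix a mixed flow, read off the tolls at that flow, and only then choose the demand.

Choose a rational $\theta=h/D\in(0,1)$ with $\Psi(\theta,1-\theta)>\gamma$, and let $n=BD$ for a large integer $B$. The network has $n$ standard roads, with road $i$ running from a node $o_i$ to a common node $t$. For each nonempty $A\subseteq[n]$ there is a node $s_A$, with a connector to $o_i$ for each $i\in A$.

Put $\theta_1=\theta$ and $\theta_2=1-\theta$. Let $\hat z$ place load $(\theta_1,\theta_2)$ on every edge, connectors included. Then $C(\hat z)=n\Psi(\theta,1-\theta)$.

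For each type $j$, use the tolled costs at $\hat z$ to order the roads as follows. Start with $A_1=[n]$. Let $i_l\in A_l$ be the standard road on a cheapest path from $s_{A_l}$ to $t$, and put $A_{l+1}=A_l\setminus\{i_l\}$.

For each $l\in[n]$, create a type $j$ commodity of load $\theta_j$ from $s_{A_l}$ to $t$, and route it over $i_l$. For each connector that these commodities do not use, create a type $j$ commodity of load $\theta_j$ from its tail to its head. Such a commodity has only one path and no latency. The total flow is exactly $\hat z$, and every commodity uses a cheapest path. So $\hat z$ is an equilibrium for this demand.

The type $j$ flow on a standard road can be moved to any later road in the order for type $j$. We use this freedom to separate the types. Cut each of the two orders into $B$ consecutive blocks of $D$ roads. Form a bipartite multigraph whose vertices are the $2B$ blocks, with one edge for each standard road joining the two blocks that contain it. This multigraph is $D$-regular, so by König's theorem it splits into $D$ perfect matchings. Let $U$ be the union of $h$ of them. Every block then has $h$ roads in $U$ and $D-h$ roads outside $U$.

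Each block in the first order carries type 1 load $D\theta=h$. For every block but the last, spread this load evenly over the $h$ roads of $U$ in the next block. Do the same for type 2, using the second order and the roads outside $U$. Leave the flow of each type in its last block where it is.

Outside the two last blocks, every standard road now has load $(1,0)$, $(0,1)$ or $(0,0)$. The remaining roads, at most $2D$ in number, have load at most $(2,2)$. Therefore
$$\frac{C(\hat z)}{C(z^*)}\ge\frac{\Psi(\theta,1-\theta)}{1+2\Psi(2,2)/B},$$
which exceeds $\gamma$ for large $B$. Theorem 1 gives the matching upper bound. $\blacksquare$

## VI. EFFICIENTLY COMPUTABLE TOLLS

Suppose now that the demand is known. For affine latencies, the fixed tolls of [1] then have PoA 1, provided that an optimal routing can be found. We show that even a small improvement on root tolls is intractable in the worst case.

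**Theorem 4.** *Fix $d\ge1$, a rational $k>1$ and $1\le\gamma<\Gamma_d(k)$. Given a network, a demand and a number $V$, it is NP-hard to distinguish $C(z^*)\le V$ from $C(z^*)>\gamma V$. This holds for two vehicle types on acyclic networks of standard roads and connectors, with a bounded number of paths per commodity.*

Together with Remark 2, this identifies $\Gamma_d(k)$ as the exact approximation threshold of mixed-autonomy routing.

The proof passes through a model without a graph. A *list instance* consists of standard roads and commodities of types 1 and 2. Each commodity $r$ has one unit of load and an explicit list $\mathcal P_r$ of routes, where a route is an arbitrary set of roads. Different list entries count as different routes even if they are equal as sets. The instance is *$\Delta$-bounded* if each list has at most $\Delta$ routes, each route has at most $\Delta$ roads, and each road lies on at most $\Delta$ routes.

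Simply joining the roads of each route by connectors would let vehicles switch routes at shared roads. The following lemma, proved in the appendix, overcomes this.

**Lemma 2.** *Fix $d$, $k$, $\Delta$ and $\delta>0$. Suppose we are given a $\Delta$-bounded list instance with $n_0$ roads and optimal cost $C_0^*$. In polynomial time we can construct an integer $Z\geq1$ and an acyclic network of standard roads and connectors, with commodities of rational load, such that each commodity has at most $\Delta$ paths and*
$$C_0^*-\delta n_0\ \le\ C(z^*)/Z\ \le\ C_0^* .$$

We also use the hardness of Label Cover. An instance is a bipartite graph $(V_1,V_2,E)$, label sets $\Sigma_1,\Sigma_2$, and a map $\pi_e:\Sigma_1\to\Sigma_2$ for each $e\in E$. A labeling gives each vertex of $V_j$ a label in $\Sigma_j$. It satisfies $e$ if $\pi_e$ maps the label of the endpoint in $V_1$ to the label of the endpoint in $V_2$.

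For every $\delta>0$, it is NP-hard to distinguish instances in which some labeling satisfies all edges from instances in which no labeling satisfies more than a $\delta$ fraction. This holds with degrees and label sets bounded by a constant depending only on $\delta$. The statement follows from the PCP theorem and parallel repetition [20], [21], applied to the bounded-occurrence formulas of [14].

*Proof of Theorem 4.* Choose a rational $\theta=h/D\in(0,1)$ with $\Psi(\theta,1-\theta)>\gamma$. Then choose $\delta\in(0,1)$ so small that
$$(1-\delta)^{d+1}\Big[\big(1-(d+1)^2\delta\big)\Psi(\theta,1-\theta)-\delta\Big]>\gamma. \tag{4}$$

Given a Label Cover instance for this $\delta$, build a list instance as follows. There is a road $(e,\omega)$ for each $e\in E$ and $\omega\in[D]^{\Sigma_2}$. Let $n_0$ be the number of roads. Each vertex of $V_j$ is a commodity of type $j$, with one route for each label $\ell\in\Sigma_j$. This route consists of the roads $(e,\omega)$ such that $e$ is incident to the vertex and
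$$\omega_{\pi_e(\ell)}\le h\quad\text{if } j=1,\qquad\qquad \omega_\ell>h\quad\text{if } j=2 .$$
The instance is $\Delta$-bounded for a constant $\Delta$.

Suppose that some labeling satisfies all edges, and route each commodity according to its label. Every road then has load $(1,0)$ or $(0,1)$. So $C_0^*\le n_0$.

Suppose instead that no labeling satisfies more than a $\delta$ fraction of the edges. A feasible routing gives each vertex a probability distribution on its labels. Let $(u,v)$ be the load on a uniformly random road $(e,\omega)$, and fix $l\in\{0,\dots,d+1\}$. Given $e$, independently draw $l$ labels from the distribution of its endpoint in $V_1$ and $d+1-l$ labels from that of its endpoint in $V_2$. Then $\mathbb E[u^lv^{d+1-l}]$ is the probability that all $d+1$ corresponding routes contain $(e,\omega)$.

Any one pair of draws from opposite sides satisfies $e$ with probability at most $\delta$. Indeed, this probability is the expected fraction of edges satisfied by a random labeling. So with probability at least $1-(d+1)^2\delta$, no pair satisfies $e$.

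In that event the two sides constrain disjoint sets of coordinates of $\omega$, of sizes at most $l$ and $d+1-l$. Since $\omega$ is independent of $e$ and the draws,
$$\mathbb E[u^lv^{d+1-l}]\ge\big(1-(d+1)^2\delta\big)\,\theta^l(1-\theta)^{d+1-l}.$$
The coefficients of $\Psi$ are positive, so summing over its monomials gives
$$C_0^*\ge n_0\big(1-(d+1)^2\delta\big)\Psi(\theta,1-\theta).$$

Apply Lemma 2 and put $V=Zn_0$. One unit of type 2 load is a flow of $k^{-q}$, which may be irrational. In the demands, replace $k^{-q}$ by a fixed rational number in $[(1-\delta)k^{-q},k^{-q}]$. This multiplies the optimal cost by a factor in $[(1-\delta)^{d+1},1]$. In the first case we obtain $C(z^*)\le V$. In the second case, (4) gives $C(z^*)>\gamma V$. $\blacksquare$

Theorem 4 does not immediately rule out better tolls, since a designer might certify that all equilibria are good without being able to compute one. For affine latencies we can exclude this as well.

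**Corollary 1.** *Let $d=1$, let $k>1$ be rational, and let $1\le\gamma<\Gamma_1(k)$. Suppose that a polynomial-time algorithm takes any network and demand and outputs tolls under which every equilibrium costs at most $\gamma C(z^*)$. The tolls may be fixed or affine in $z$, with rational coefficients. Then NP = coNP.*

*Proof.* Increasing $\gamma$ slightly, we may assume it is rational. Run the algorithm on an instance from Theorem 4, which has polynomially many paths. An equilibrium exists because the tolled costs are continuous [19].

Fix the set of paths that this equilibrium uses. Consider the feasible path flows that vanish outside this set and make each path in the set cheapest for its commodity. These conditions are linear, so they define a nonempty rational polytope of equilibria. A vertex of the polytope has polynomial bit length.

If $C(z^*)>\gamma V$, this vertex is an equilibrium of cost greater than $\gamma V$. If $C(z^*)\le V$, no such equilibrium exists. Thus the negative instances of an NP-hard problem have certificates that can be checked in polynomial time. $\blacksquare$

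**Remark 4.** The results also apply to the value-of-time model of [10], [11]. There the latency is $b_i+(\alpha_i|z_i|)^d$, and the delay of class $j$ is weighted by its value of time $p_j$. Multiplying each class's flow by $p_j$ and expressing its tolls in time units gives our model, with $a_i^j=\alpha_i/p_j$ and $k=\max_jp_j/\min_jp_j$. Standard roads have this form, so Theorems 1, 3 and 4 hold there with the same constant.

## VII. CONCLUSION AND FUTURE WORK

We determined the best worst-case toll for mixed-autonomy traffic with unknown demand. Root tolls use only local measurements and have Price of Anarchy $\Gamma_d(k)$. The same constant limits every demand-oblivious toll and, unless P = NP, every polynomial-time routing algorithm. We also found the exact Price of Anarchy of marginal cost tolls, which grows as $k^d$ rather than $k^{d/(d+1)}$.

The networks in Theorems 3 and 4 have many sources, and the constants in Lemma 2 are very large. Better guarantees may be possible for tolls tailored to planar networks or to a single source and destination. It would also be useful to extend Corollary 1 to higher degrees, and to prove it assuming only P ≠ NP.

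## VIII. APPENDIX

Part A states the averaging lemma needed for Lemma 2. Part B contains the deferred proofs.

### A. An Averaging Lemma

Let $K$ and $J$ be positive integers, and set
$$\Omega=KJ,\qquad Q=(\Omega^3)!,\qquad R=26(K+1)Q\,\Omega^4J^2 .$$
Partition the set of *directions* $W=\{(l,l^2):l\in[\Omega]\}$ into sets $W_1,\dots,W_K$ of size $J$. For each *scale* $\sigma\in[J]$ and each $\lambda\in[K]$, define a set of *times*
$$T_{\sigma,\lambda}=\{Q^\sigma l:\ l\in\mathbb Z,\ \lambda H_\sigma<l\le(\lambda+1)H_\sigma\},\qquad H_\sigma=R^{J+1-\sigma}.$$
Since $R\ge(K+1)Q$, every time of scale $\sigma+1$ is smaller than every time of scale $\sigma$. So the sets $T_{\sigma,\lambda}$ are pairwise disjoint.

Let $G=(\mathbb Z/N\mathbb Z)^2$ for any positive integer $N$. All expectations below are uniform averages. For $f:G\to\mathbb R$, define
$$(\mathcal A_\sigma f)(x)=\mathbb E_{t\in T_{\sigma,1}}\,\mathbb E_{w\in W_1}\,f(x-tw).$$

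**Lemma 3.** *Let $\chi,\lambda\in[K]$ and $g:G\times W_\chi\to[0,1]$, and put $\bar g(x)=\mathbb E_{w\in W_\chi}g(x,w)$. Then*
$$\mathbb E_{\sigma\in[J]}\,\mathbb E_{t\in T_{\sigma,\lambda}}\,\mathbb E_{x\in G}\Big|\,\mathbb E_{w\in W_\chi}g(x-tw,w)-(\mathcal A_\sigma\bar g)(x)\Big|^2\le\frac{16}{J}.$$

In words, think of $g(x,w)$ as traffic leaving $x$ in direction $w$. At most times and places, the arriving traffic is close to an average of the departing traffic. The averaging operator depends on neither $\chi$ nor $\lambda$.

### B. Proofs

*Proof of Proposition 1.* The quantities $X=\theta+k^{-q}(1-\theta)$ and $Y=\theta+k^{1-q}(1-\theta)$ satisfy
$$(k-k^q)X+(k^q-1)Y=k-1 .$$
On the part of this line where $X,Y>0$, the function $\ln(XY^d)$ is strictly concave. It vanishes at $\theta=0$ and $\theta=1$, so its maximum lies between them. By the AM–GM inequality, the maximum occurs when the two terms on the left are $(k-1)/(d+1)$ and $d(k-1)/(d+1)$. This gives the formula.

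For monotonicity, take a nonzero flow on a standard road, with $(a^1,a^2)=(1,k)$. Let the random variable $\eta$ equal $1/a^j$ with probability $a^jz^j/\langle a,z\rangle$. Then
$$\frac{\Psi(u,v)}{(u+v)^{d+1}}=\frac{\mathbb E\,\eta}{\big(\mathbb E\,\eta^{1/(d+1)}\big)^{d+1}} .$$
For fixed $z$, the right side is nondecreasing in $d$ by the power mean inequality. Its maximum over $z$ is $\Gamma_d(k)$.

The limit follows from $d^d/(d+1)^d\to1/e$, from $(d+1)(k-k^q)\to k\ln k$, and from $\big((k-1)/(k^q-1)\big)^d\to k^{k/(k-1)}$. $\blacksquare$

*Proof of Lemma 1.* Since $\Gamma_d(k)\ge1$, it suffices to show on each road with $a\ne0$ that
$$S^{d+1}\le|z|\langle a,z\rangle^d\le\Gamma_d(k)S^{d+1},$$
where we omit the road index. Hölder's inequality gives
$$S=\sum_j(a^jz^j)^q(z^j)^{1-q}\le\langle a,z\rangle^q|z|^{1-q},$$
which is the left inequality.

Both sides of the right inequality are homogeneous of degree $d$ in $a$, so we may assume that all $a^j\in[1,k]$. Write $a^j=(1-t_j)+t_jk$ with $t_j\in[0,1]$. Put $u=\sum_j(1-t_j)z^j$ and $v=k^q\sum_jt_jz^j$. Then $|z|\langle a,z\rangle^d=\Psi(u,v)$, and concavity of $a\mapsto a^q$ gives $u+v\le S$. By (2) and homogeneity,
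$$\Psi(u,v)\le\Gamma_d(k)(u+v)^{d+1}\le\Gamma_d(k)S^{d+1}.\qquad\blacksquare$$

*Proof of Lemma 3.* Write $\mathrm e(s)=\exp(2\pi\sqrt{-1}\,s)$, and let $\|s\|$ be the distance from $s$ to the nearest integer. Expand
$$g(x,w)=\sum_\xi\hat g_w(\xi)\,\mathrm e(\xi\cdot x),\qquad \xi\in\{0,\tfrac1N,\dots,\tfrac{N-1}N\}^2 .$$
The operator $\mathcal A_\sigma$ multiplies the coefficient at $\xi$ by
$$\mu_\sigma=\mathbb E_{t\in T_{\sigma,1}}\mathbb E_{w\in W_1}\mathrm e(-t\,\xi\cdot w).$$
Fix $\xi$, and put
$$\mathcal E_\sigma=\mathbb E_{t\in T_{\sigma,\lambda}}\Big|\mathbb E_{w\in W_\chi}\hat g_w(\xi)\big(\mathrm e(-t\,\xi\cdot w)-\mu_\sigma\big)\Big|^2,\qquad \mathcal N=\mathbb E_{w\in W_\chi}|\hat g_w(\xi)|^2 .$$
By Parseval's identity, the left side of the lemma is the sum of $\mathbb E_\sigma\mathcal E_\sigma$ over $\xi$, and the sum of $\mathcal N$ over $\xi$ is at most 1. We always have $\mathcal E_\sigma\le4\mathcal N$. It therefore suffices to prove that $\mathcal E_\sigma\le12\mathcal N/J$ for all but at most one of the $J$ scales.

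Call two distinct directions $w,w'\in W$ *resonant* at scale $\sigma$ if
$$\|Q^\sigma\xi\cdot(w-w')\|\le J/H_\sigma .$$
Call $\sigma$ *mixing* if no direction is resonant with two others.

*Mixing scales.* If distinct $w,w'$ are not resonant, summing a geometric series gives, for every $\lambda$,
$$\big|\mathbb E_{t\in T_{\sigma,\lambda}}\mathrm e(t\,\xi\cdot(w-w'))\big|\le\frac1{2H_\sigma\|Q^\sigma\xi\cdot(w-w')\|}\le\frac1{2J}.$$
Consider the Gram matrix of the $J$ functions $t\mapsto\mathrm e(-t\,\xi\cdot w)$, for $w\in W_\chi$. At a mixing scale, its absolute row sums are at most $1+1+\frac12$. Its operator norm is therefore at most 3, and
$$\mathbb E_t\big|\mathbb E_w\,\hat g_w(\xi)\,\mathrm e(-t\,\xi\cdot w)\big|^2\le3\mathcal N/J .$$
The same estimate for $\chi=\lambda=1$ with all coefficients equal to 1, followed by Cauchy–Schwarz, gives $|\mu_\sigma|^2\le3/J$. Hence $\mathcal E_\sigma\le2(3\mathcal N/J)+2(3\mathcal N/J)=12\mathcal N/J$.

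*The remaining scales.* If all scales are mixing, we are done. Otherwise let $\sigma_0$ be the first that is not. It remains to treat $\sigma>\sigma_0$.

At scale $\sigma_0$, some direction $(l,l^2)$ is resonant with two others, $(l',l'^2)$ and $(l'',l''^2)$. Let $F$ be the $2\times2$ matrix whose rows are the two differences. Its entries have absolute value at most $\Omega^2$. Its determinant is $(l'-l)(l''-l)(l''-l')$, which is nonzero and divides $Q$. So $QF^{-1}$ is an integer matrix with entries of absolute value at most $Q\Omega^2$.

Both coordinates of $FQ^{\sigma_0}\xi$ are within $J/H_{\sigma_0}$ of an integer. Multiplying by $QF^{-1}$ shows that both coordinates of $Q^{\sigma_0+1}\xi$ are within $2Q\Omega^2J/H_{\sigma_0}$ of an integer.

Every time $t$ of a scale $\sigma>\sigma_0$ is a multiple of $Q^{\sigma_0+1}$. Because $Q\le R$, the quotient is at most $(K+1)H_{\sigma_0}/R$. For every $w\in W$ it follows that
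$$\|t\,\xi\cdot w\|\le\frac{(K+1)H_{\sigma_0}}R\cdot2\Omega^2\cdot\frac{2Q\Omega^2J}{H_{\sigma_0}}=\frac{4}{26J}<\frac1{2\pi J}.$$
Thus $\mathrm e(-t\,\xi\cdot w)$ and $\mu_\sigma$ are both within $1/J$ of 1. This gives $\mathcal E_\sigma\le4\mathcal N/J^2\le12\mathcal N/J$. $\blacksquare$

*Proof of Lemma 2.* We construct the network, show that it has no unintended paths, and then compare the optimal costs.

*Parameters.* Let $L$ be a Lipschitz constant for $\Psi$ on $[0,\Delta]^2$ in the $\ell_1$ norm. Put $K=\Delta^2$, and choose $J$ with $4L\Delta/\sqrt J\le\delta$. Use the directions and times of Part A. Let $t_{\max}$ be one more than the largest time, and take $N=t_{\max}\Omega^2+1$. All these numbers are independent of the instance.

Give each route $P$ a color $\chi(P)\in[K]$, so that routes sharing a road have different colors. Give each road $i$ a color $\lambda(i)\in[K]$, so that roads on a common route have different colors. Greedy coloring achieves both, because each object conflicts with at most $\Delta(\Delta-1)$ others.

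*Construction.* The network has three kinds of parts.

1. For each road $i$, scale $\sigma$, time $t\in T_{\sigma,\lambda(i)}$ and $x\in G$, there is a *segment* $(i,t,x)$. It is a directed path of $H_1/H_\sigma$ standard roads. We say it has time $t$ and position $x$.
2. For each route $P$, direction $w\in W_{\chi(P)}$ and $x\in G$, there is a *line* $(P,w,x)$. It begins at its own start node, with time 0 and position $x$. It then traverses the segments $(i,t,x+tw)$, for $i\in P$ and $t\in\bigcup_\sigma T_{\sigma,\lambda(i)}$, in increasing order of $t$. It finishes at its own end node, with time $t_{\max}$ and position $x+t_{\max}w$. Consecutive pieces are joined by connectors belonging to this line.
3. For each commodity $r$, each $x\in G$ and each tuple $(w_P)_{P\in\mathcal P_r}\in\prod_{P\in\mathcal P_r}W_{\chi(P)}$, there is a commodity of the same type with load $J^{-|\mathcal P_r|}$. It has its own source and destination. For each $P\in\mathcal P_r$, connectors lead from the source to the start of the line $(P,w_P,x)$, and from the end of that line to the destination.

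The times along a line are distinct because the roads of a route have different colors. So time increases strictly along every connector of a line, and the network is acyclic. Its size is at most a constant times the size of the list instance.

*Every path follows one line.* Consider a path from the source to the destination of a commodity indexed by $r$, $x$ and $(w_P)$. It runs from a start node at position $x$ to the end node of some line $(P,w_P,x)$.

In between, its $l$th connector advances the time by some $\Delta t_l>0$ and the position by $\Delta t_l\,w_l$, where $w_l$ is the direction of the line owning that connector. Hence
$$\sum_l\Delta t_l=t_{\max},\qquad\sum_l\Delta t_l\,w_l\equiv t_{\max}w_P\pmod N .$$
Both sides of the congruence have coordinates in $[0,N-1]$, so it is an equality in $\mathbb Z^2$. Thus $w_P$ is a convex combination of the $w_l$ with positive weights. The directions lie on a parabola, so every $w_l$ equals $w_P$.

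At most one line of a given direction passes through a given segment. Indeed, the direction determines the color of the line's route, at most one route of that color contains the segment's road, and the time and position then determine where the line starts. So the path never changes lines. The commodity therefore has exactly one path for each $P\in\mathcal P_r$.

*Comparison of costs.* Fix a feasible routing of the network. The line $(P,w,x)$, with $P\in\mathcal P_r$, is available to $J^{|\mathcal P_r|-1}$ commodities. Its load can thus be written as $g_P(x,w)/J$ with $g_P(x,w)\in[0,1]$. Summing the demands of the commodities indexed by $r$ and $x$ gives
$$\sum_{P\in\mathcal P_r}\bar g_P(x)=1\qquad\text{for all } r \text{ and } x. \tag{5}$$
For $i\in P$, the lines of route $P$ together place the load
$$F_P(t,x)=\mathbb E_{w\in W_{\chi(P)}}\,g_P(x-tw,w)$$
on the segment $(i,t,x)$.

For a vector $f=(f_P)$ of route loads, let $\Psi_i(f)$ be the cost of road $i$ in the list instance. It depends only on the entries with $P\ni i$. Put $Z=JH_1N^2$. There are $H_\sigma$ times in $T_{\sigma,\lambda(i)}$, and each of their segments has $H_1/H_\sigma$ roads. Therefore
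$$\frac{C(z)}Z=\sum_i\mathbb E_{\sigma\in[J]}\,\mathbb E_{t\in T_{\sigma,\lambda(i)}}\,\mathbb E_{x\in G}\,\Psi_i\big(F(t,x)\big). \tag{6}$$

For the upper bound, let $f$ be optimal for the list instance, and let every copy of commodity $r$ split its load in the proportions $(f_P)_{P\in\mathcal P_r}$. Then $g_P\equiv f_P$, and (6) equals $C_0^*$.

For the lower bound, take any feasible routing and define $f_P^{\sigma,x}=(\mathcal A_\sigma\bar g_P)(x)$. The same averaging operator is applied for every $P$. By (5), each $f^{\sigma,x}$ is therefore feasible for the list instance, so $\sum_i\Psi_i(f^{\sigma,x})\ge C_0^*$.

For $i\in P$, Lemma 3 and Cauchy–Schwarz give
$$\mathbb E_\sigma\,\mathbb E_{t\in T_{\sigma,\lambda(i)}}\,\mathbb E_x\big|F_P(t,x)-f_P^{\sigma,x}\big|\le4/\sqrt J .$$
Each road lies on at most $\Delta$ routes, and all the road loads involved lie in $[0,\Delta]^2$. Replacing $F(t,x)$ by $f^{\sigma,x}$ in (6) thus changes each of its $n_0$ terms by at most $4L\Delta/\sqrt J\le\delta$. We conclude that
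$$\frac{C(z)}Z\ge\mathbb E_\sigma\mathbb E_x\sum_i\Psi_i(f^{\sigma,x})-\delta n_0\ge C_0^*-\delta n_0 .\qquad\blacksquare$$
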